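# A Short Proof of Global Prescribed-Time Prescribed Performance for Carathéodory Solutions of an Adaptive Fuzzy Tracking Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the tracking theorem of Mao, Wu, Liu, Xu and Lü for uncertain strict-feedback systems. Their controller and assumptions are kept: bounded disturbances, a bounded reference with bounded derivative, control coefficients between known positive constants, and a generalized Lipschitz condition. Firstly, the update law is treated as a passive system, which removes fuzzy approximation, optimal weights and estimation errors from the analysis. Secondly, one dissipation inequality is proved for all stages at once, with or without adaptation. Its weighted sum gives the prescribed performance and uniform bounds on all signals, for arbitrary initial data, along every Carathéodory solution on its whole interval of existence. The controller is discontinuous, and an example shows that the theorem can be extended neither to an existence statement for these solutions nor to all Filippov solutions.

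## I. Introduction

Prescribed performance control [1] and funnel control [2] keep a tracking error inside an envelope chosen by the designer. For triangular systems, Bechlioulis and Rovithakis [3] achieved this without approximating the unknown dynamics, by placing a barrier at every stage. Dynamic surface control [4] instead passes the virtual controls through filters. Its guarantees are usually semi-global, as in the prescribed-time dynamic surface designs of [5], [6].

Mao, Wu, Liu, Xu and Lü [7] combined a single barrier with linear filters, fuzzy update laws and a nonsmooth energy. Their Theorem 1 asserts prescribed-time prescribed performance and global uniform boundedness. Their Theorem 2 asserts the same without adaptation. Later work [8] considers exact tracking. The only proof of these two theorems known to the present author is the one in [7], whose arXiv version is used throughout. Three points in it call for attention.

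- **(A1)** Each nonlinearity is expanded by the universal approximation theorem. Optimal weights and approximation errors are then carried through separate calculations for the first, intermediate and last stages, and again for Theorem 2.
- **(A2)** Eq. (27) of [7] uses $q^2/\sqrt{p^2+\tau^2}\ge |q|-\tau$, which fails when $|q|>\tau$ and $|p|$ is large. The likely cause is a misprinted denominator in the controller.
- **(A3)** The feedback is discontinuous, but no solution concept is named and existence is not addressed. The proof substitutes the feedback formulas into the differential equations along a given trajectory, so it concerns Carathéodory solutions.

The contributions of this paper are the following.

1. Both theorems are derived from one stage inequality, Eq. (12). Its proof uses the chain rule and elementary inequalities. It needs no approximation result and no recursive construction of Lyapunov functions.
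2. The same argument covers the printed controller and its natural correction.
3. An example shows that Carathéodory solutions may fail to exist, and that Filippov solutions may violate the boundedness claim. These two stronger readings of Theorem 1 of [7] are therefore false. The example is not used in the proof.

The controller, the functions $W_i$ below, the cancellation between neighboring stages and the closing induction through the filters come from [7]. Leakage in update laws goes back to [9]. Passivity of update laws, nonlinear damping and sums of storage functions are classical [10], [11]. The new observation is that these tools suffice for this controller.

Section II states the setting, Section III contains the proof, Section IV gives the example, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\operatorname{sign}(0)=0$ and $\tan(\pi/2)=+\infty$. Time arguments are mostly omitted. Relations between derivatives hold almost everywhere (a.e.).

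## II. Preliminaries and Problem Formulation

### A. System Descriptions

The plant is
$$
\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1}+\omega_i(t),\quad 1\le i\le n,\qquad x_{n+1}=u, \tag{1}
$$
where $\bar x_i=(x_1,\dots,x_i)^\top$. The unknown functions $f_i,g_i$ are continuous, and the disturbances $\omega_i$ are measurable. For a reference $y_r$, put $e=x_1-y_r$ and $\bar y_i=(y_r,\dots,y_r)^\top\in\mathbb R^i$.

### B. Fuzzy Logic Systems

Stage $i$ uses a vector $\phi_i=\phi_i(\bar y_i(t))\in\mathbb R^m$ of fuzzy basis functions. In [7] these are products of Gaussians, normalized to have sum one. Only their continuity and the bound $\|\phi_i\|\le1$ are needed here.

### C. Assumptions and Lemmas

The assumptions are those of [7].

*Assumption 1:* The reference $y_r$ is differentiable, and $y_r,\dot y_r$ are known and bounded.

*Assumption 2:* There are known constants with $0<\underline g_i<g_i(\cdot)<\bar g_i$.

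*Assumption 3:* There are constants, possibly unknown, with $|\omega_i(t)|\le\bar\omega_i$.

*Assumption 4:* For $p,q\in\mathbb R^i$, one has $|f_i(p)-f_i(q)|\le L_i(p,q,t)\|p-q\|$. The known function $L_i$ is positive, continuous, and bounded uniformly in $t$ when $p,q$ are bounded.

*Lemma 1:* For $p,q\in\mathbb R$ and $d>0$,
$$
\frac{p^2}{\sqrt{p^2+d^2}}\ge|p|-d,\qquad \frac{q^2}{\sqrt{p^2+d^2}}\ge|q|-\frac{|p|+d}{4}.
$$

*Proof:* Let $A=|p|+d\ge\sqrt{p^2+d^2}$. Divide $p^2\ge(|p|-d)A$ and $q^2\ge|q|A-A^2/4$ by $A$. ∎

The first inequality is standard and also appears in [7].

## III. Main Results

### A. Prescribed Performance Functions

Fix $T>0$ and $0<c<\pi/2$. Let $\eta$ be a nonincreasing $C^1$ function with $\eta(0)=\pi/2$ and $\eta(t)=c$ for $t\ge T$. In particular, $\dot\eta$ is bounded. This includes the choice in [7], where $\eta(t)=a\exp(-b(T/(T-t))^h)+c$ for $t<T$, with $a,b,h>0$ and $a\mathrm e^{-b}+c=\pi/2$.

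The *funnel* is the region $|\arctan e|<\eta(t)$. It contains every initial error. Inside it, define
$$
z_1=\tan\Big(\frac{\pi\arctan e}{2\eta}\Big),\qquad \varphi=\frac1{1+e^2},\qquad \psi=\frac{\pi(1+z_1^2)}{2\eta}. \tag{2}
$$
Differentiation gives
$$
\dot z_1=\varphi\psi\,(\dot x_1-v_1),\qquad v_1=\dot y_r+\frac{2\dot\eta\arctan z_1}{\pi\varphi}. \tag{3}
$$
Since $c\le\eta\le\pi/2$,
$$
|e|\le|z_1|,\qquad \frac1\varphi\le1+z_1^2,\qquad 1\le\varphi\psi\le\frac{\pi(1+z_1^2)}{2c}. \tag{4}
$$

### B. Control Schemes

The controller of [7] is first rewritten in a notation common to all stages. All design constants are positive, and $\varrho_i>1$. The virtual controls are $\alpha_1,\dots,\alpha_{n-1}$, and $u=\alpha_n$.

For $i=1$, put $W_1=z_1^2/2$, $\zeta_1=\varphi\psi z_1$ and $r_1=\gamma_1=\xi_1=0$. The quotient $W_1/\zeta_1$ means $z_1/(2\varphi\psi)$.

For $2\le i\le n$, the filter is
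$$
\dot s_i=v_i:=\frac{\alpha_{i-1}-s_i}{\lambda_i},\qquad s_i(0)=\alpha_{i-1}(0).
$$
Put $z_i=x_i-s_i$, $r_i=s_i-\alpha_{i-1}$ and
$$
\begin{aligned}
W_i&=\arctan z_i+\varrho_i|z_i|, & \zeta_i&=\frac1{1+z_i^2}+\varrho_i\operatorname{sign}(z_i),\\
\gamma_i&=\bar g_{i-1}|\zeta_{i-1}z_i|/\zeta_i, & \xi_i&=\bar g_{i-1}|\zeta_{i-1}r_i|/\zeta_i .
\end{aligned}
$$
For these indices,
$$
(\varrho_i-1)|z_i|\le W_i\le(\varrho_i+1)|z_i|,\qquad \min\{1,\varrho_i-1\}\le|\zeta_i|\le\varrho_i+1. \tag{5}
$$

For every $i$, let $\chi_i=L_i(\bar x_i,\bar y_i,t)\|\bar x_i-\bar y_i\|$. The update laws and controls are
$$
\dot{\hat\theta}_i=-\varpi_i\hat\theta_i+\mu_i\zeta_i\phi_i,\qquad \beta_i=\phi_i^\top\hat\theta_i-v_i, \tag{6}
$$
$$
\begin{aligned}
-\underline g_i\alpha_i={}&\zeta_i+\frac{\varpi_iW_i}{\zeta_i}
+\frac{\zeta_i\beta_i^2}{\sqrt{\zeta_i^2\beta_i^2+\delta_i^2}}
+\frac{\zeta_i\chi_i^2}{\sqrt{\zeta_i^2\chi_i^2+\sigma_i^2}}\\
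&+\frac{\zeta_i\gamma_i^2}{\sqrt{\zeta_i^2\gamma_i^2+\rho_i^2}}
+\frac{\zeta_i\xi_i^2}{\sqrt{\zeta_i^2\Gamma_i^2+\tau_i^2}}.
\end{aligned} \tag{7}
$$
The choice $\Gamma_i=\gamma_i$ gives Eqs. (11), (21) and (32) of [7]. The choice $\Gamma_i=\xi_i$ corrects the suspected misprint in (A2). Either is allowed below.

*Definition 1:* A *solution* on $[0,t_*)$, where $0<t_*\le\infty$, is a Carathéodory solution. That is, $x_i,s_i,\hat\theta_i$ are locally absolutely continuous, satisfy the filter initial conditions, and satisfy the closed-loop equations a.e.

*Objective 1:* For each $B>0$ there are $\kappa\in(0,1)$ and $M<\infty$, independent of $t_*$, with the following property. Every solution with $\|\bar x_n(0)\|+\sum_i\|\hat\theta_i(0)\|\le B$ satisfies, throughout $[0,t_*)$:

- **(i)** $|\arctan e(t)|\le\kappa\eta(t)$. In particular, $|e(t)|<\tan\eta(t)$, and $|e(t)|<\tan c$ when $t\ge T$.
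- **(ii)** The signals $x_i,z_i,s_i,r_i,\hat\theta_i,\alpha_i$, including $u$, are bounded by $M$.

Fix a solution, and let $[0,t_1)$ be the largest initial interval on which it stays in the funnel. The next three steps take place on this interval and treat all $i$ together. Define
$$
E_i=W_i+\frac{\|\hat\theta_i\|^2}{2\mu_i},\qquad P_i=|\zeta_i\gamma_i|+|\zeta_i\xi_i|,\qquad P_{n+1}=0.
$$
Thus $P_1=0$, and $P_{i+1}=\bar g_i|\zeta_i|(|z_{i+1}|+|r_{i+1}|)$ for $i<n$. The energy $E_i$ contains the weight $\hat\theta_i$ itself, where [7] uses an estimation error.

*Step 1: Passivity.* Each $W_i$ is locally absolutely continuous, and
$$
\dot W_i=\zeta_i(\dot x_i-v_i). \tag{8}
$$
For $i=1$ this follows from (3). For $i\ge2$ it is the chain rule where $z_i\ne0$. On $\{z_i=0\}$ both sides vanish a.e., because an absolutely continuous function has derivative zero a.e. on its zero set.

By (6), the derivative of $E_i-W_i\ge0$ is $\zeta_i\phi_i^\top\hat\theta_i-2\varpi_i(E_i-W_i)$. Adding (8) gives
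$$
\dot E_i\le\zeta_i(\dot x_i+\beta_i)-\varpi_i(E_i-W_i). \tag{9}
$$

*Step 2: Domination.* The constant $D_i=\bar\omega_i+\sup_t|f_i(\bar y_i(t))|$ is finite, since $f_i$ is continuous and $y_r$ is bounded. Assumption 4 gives $|f_i(\bar x_i)+\omega_i|\le\chi_i+D_i$. Also, $x_{i+1}-\alpha_i$ equals $z_{i+1}+r_{i+1}$ for $i<n$ and zero for $i=n$. Hence, using $|\zeta_i|D_i\le\zeta_i^2+D_i^2/4$,
$$
\zeta_i\dot x_i\le g_i\zeta_i\alpha_i+|\zeta_i|\chi_i+\zeta_i^2+\tfrac14D_i^2+P_{i+1}. \tag{10}
$$
Multiply (7) by $\zeta_i$. All six terms on the right become nonnegative. By Lemma 1, the last two sum to at least $\frac12P_i-\rho_i-\tau_i$ for either choice of $\Gamma_i$. Apply Lemma 1 also to the middle two, and use $g_i>\underline g_i$. With $d_i=\delta_i+\sigma_i+\rho_i+\tau_i$, this gives
$$
-g_i\zeta_i\alpha_i\ge\zeta_i^2+\varpi_iW_i+|\zeta_i\beta_i|+|\zeta_i|\chi_i+\tfrac12P_i-d_i. \tag{11}
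$$

*Step 3: Summation.* Eqs. (9)–(11) yield the stage inequality
$$
\dot E_i\le-\varpi_iE_i+P_{i+1}-\tfrac12P_i+d_i+\tfrac14D_i^2. \tag{12}
$$
Let $V=\sum_i2^iE_i$, $\varpi=\min_i\varpi_i$ and $\Lambda=\sum_i2^i(d_i+D_i^2/4)$. The coupling terms telescope, since $\sum_i(2^iP_{i+1}-2^{i-1}P_i)=0$. Thus $\dot V\le-\varpi V+\Lambda$, and integration gives
$$
V(t)\le V(0)\mathrm e^{-\varpi t}+\Lambda/\varpi,\qquad 0\le t<t_1. \tag{13}
$$

**Theorem 1** ([7, Theorem 1]). *Under Assumptions 1–4, the controller (6), (7) achieves Objective 1 for system (1).*

*Proof:* The square roots in (7) are bounded away from zero. So (4), (5) and Assumptions 1 and 4 give the following fact.

> $(\ast)$ Bounds on $\bar x_i,z_1,\dots,z_i,r_i,\hat\theta_i$ yield a bound on $\alpha_i$ that is independent of time.

At $t=0$ one has $z_1=e$, and $r_i=0$, $z_i=x_i-\alpha_{i-1}$ for $i\ge2$. Applying $(\ast)$ successively bounds $V(0)$ in terms of $B$. By (5) and (13), all $z_i$ and $\hat\theta_i$ are then bounded on $[0,t_1)$ by a constant $Z=Z(B)$. From (2),
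$$
|\arctan e|\le\kappa\eta,\qquad \kappa=\tfrac2\pi\arctan Z<1.
$$
By continuity the solution cannot reach the funnel boundary. Hence $t_1=t_*$, and (i) holds.

By (4), $x_1$ is bounded, and so is $\alpha_1$ by $(\ast)$. Suppose $\bar x_{i-1}$ and $\alpha_{i-1}$ are bounded. The filter and its initial condition give $|s_i|\le\sup|\alpha_{i-1}|$. Therefore $x_i=z_i+s_i$ and $r_i=s_i-\alpha_{i-1}$ are bounded, and $(\ast)$ bounds $\alpha_i$. Each bound depends on the solution only through $B$, so induction proves (ii). ∎

The second controller of [7] has no weights $\hat\theta_i$. It replaces (6) by
$$
\beta_i=\zeta_i\|\phi_i\|^2-v_i. \tag{14}
$$

**Theorem 2** ([7, Theorem 2]). *Under Assumptions 1–4, the controller (7), (14) achieves Objective 1, with the weights omitted.*

*Proof:* Take $E_i=W_i$. By (8) and (14), $\dot E_i=\zeta_i(\dot x_i+\beta_i)-\zeta_i^2\|\phi_i\|^2$, so (9) holds. Fact $(\ast)$ also holds, and the rest of the proof is unchanged. ∎

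*Remark 1:* The theorems exclude finite-time escape. If $t_*<\infty$, the state has a bounded derivative and converges to a point strictly inside the funnel. If $z_2,\dots,z_n$ are nonzero at that point, the vector field nearby is bounded, measurable in time and continuous in the state. Carathéodory's existence theorem [12] then continues the solution. Thus a maximal solution is defined for all time unless it ends on a switching surface $z_i=0$, $i\ge2$.

## IV. An Example

This section shows that the restriction to existing Carathéodory solutions in Theorem 1 cannot be removed. Consider
$$
\dot x_1=3x_1+x_2+\omega_1,\qquad \dot x_2=u,\qquad y_r=0, \tag{15}
$$
under (6), (7), with any admissible $\eta$. Take $m=1$, so that $\phi_i=1$. Let $\underline g_i=\frac12$, $\bar g_i=2$, $L_i=3$, $\varrho_2=5$ and $\varpi_2=6$, and set all other controller constants to $1$. Assumptions 1–4 hold whenever $\omega_1$ is bounded.

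A *Filippov solution* of this loop obeys the same equations where $z_2\ne0$. Where $z_2=0$, the pair $(u,\zeta_2)$ is replaced by a convex combination of its two one-sided limits. For a measurable, locally bounded vector field, such solutions exist and continue until their graphs leave every compact subset of the domain [12]. Here the domain is the funnel.

**Proposition 1.** *For this closed loop:*

- **(a)** *If $\omega_1=0$ and all initial values are zero, there is no Carathéodory solution on any interval $[0,t_*)$.*
- **(b)** *For some initial values and some bounded $\omega_1$, every maximal Filippov solution has an unbounded state $x_2$ or an unbounded input $\dot x_2$.*

*Proof:* In both parts take $\hat\theta_2(0)=0$ and $x_2(0)=s_2(0)$. For either kind of solution $|\zeta_2|\le6$, so (6) gives $|\hat\theta_2|\le1$. Where $z_2\ne0$, $\zeta_2$ has the sign of $z_2$ and $|\zeta_2|\ge4$. Dividing (11) by $|\zeta_2|$, with $d_2=4$, gives
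$$
-u\operatorname{sign}(z_2)\ge|\beta_2|+3\ge|\dot s_2|+2.
$$
So $|z_2|$ decreases wherever it is positive, and hence $z_2\equiv0$. It follows that $x_2=s_2$ and
$$
\dot x_1=3x_1+s_2+\omega_1,\qquad
\dot s_2=-s_2+\alpha_1(t,x_1,\hat\theta_1),\qquad
\dot{\hat\theta}_1=-\hat\theta_1+\zeta_1(t,x_1). \tag{16}
$$
Since $\chi_1^2=9x_1^2$, this system is smooth in the state inside the funnel, and its solutions are unique.

(a) The solution of (16) is zero, so $u=\dot x_2=0$ a.e. But $\zeta_2=1$ at $z_2=0$, and (7) gives $u\le-2$. This is a contradiction.

(b) Let $\omega_1=0$ for $t>T$. After time $T$, (16) is autonomous on $G=(-\tan c,\tan c)\times\mathbb R^2$, with divergence $3-1-1=1$. By Liouville's formula, its time-$t$ flow multiplies volume by $\mathrm e^t$.

For a compact $K\subset G$, the points whose forward orbits stay in $K$ form a closed set. All its forward images lie in $K$, so it has volume zero. Exhausting $G$ by compact sets shows that the set $N$ of points with forward orbit relatively compact in $G$ is null. By Fubini's theorem, there are $p>0$ and $q\in\mathbb R$ such that the line
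$$
x_1=\tan\big(\tfrac{2c}{\pi}\arctan p\big),\qquad \hat\theta_1=q
$$
meets $N$ in a set of length zero.

For $k\ge0$, prescribe $z_1(t)=p+k(T-t)$ on $[0,T]$. Through (2) this determines a $C^1$ curve $x_1$ in the funnel. Solve the third equation of (16) backward from $\hat\theta_1(T)=q$, and the second forward from $s_2(0)=\alpha_1(0)$. The first equation then defines a continuous $\omega_1$ on $[0,T]$.

By (4) and (7), $\alpha_1\le-z_1<0$ on $[0,T]$, so $s_2(T)\le-\mathrm e^{-T}kT^2/2$. As $s_2(T)$ is continuous in $k$, its values cover a half-line. Choose $k$ so that the state at time $T$ lies outside $N$. This fixes the initial values and the disturbance.

Suppose a maximal Filippov solution for these data had $x_2$ and $\dot x_2$ bounded. Then $\alpha_1=x_2+\dot x_2$ would be bounded. By (4) and (7), $|z_1|\le|\zeta_1|\le|\alpha_1|$, and (16) would then bound $\hat\theta_1$. The solution would be global and would stay in a compact subset of $G$ after time $T$. By uniqueness it agrees with the constructed trajectory on $[0,T]$, contradicting the choice of $k$. ∎

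*Remark 2:* During sliding $W_2$ stays at zero, so the second stage cannot supply the term $-\frac12P_2$ in (12). Guaranteeing both existence and boundedness for all data therefore requires a change of controller. Continuous designs with a barrier at each stage, such as [3], avoid this difficulty.

## V. Conclusion

Both tracking theorems of [7] have been proved, under the original assumptions, for every Carathéodory solution on its interval of existence. The proof consists of a passivity estimate, a domination estimate and a telescoping sum. It uses no approximation property of the fuzzy basis, and it covers the printed controller as well as its correction. For the adaptive controller, a second-order example rules out a general existence claim and an extension to all Filippov solutions.

## References

[1] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, no. 9, pp. 2090–2099, 2008.

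[2] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449, 2023.

[3] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, no. 4, pp. 1217–1226, 2014.

[4] D. Swaroop, J. K. Hedrick, P. P. Yip, and J. C. Gerdes, "Dynamic surface control for a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 10, pp. 1893–1899, 2000.

[5] G. Zuo and Y. Wang, "Adaptive prescribed finite time control for strict-feedback systems," *IEEE Trans. Autom. Control*, vol. 68, pp. 5729–5736, 2023.

[6] M. Golestani, Y. Song, W. Liu, G. Duan, and H. Kong, "Practical prescribed-time prescribed performance control with asymptotic convergence – A vanishing σ-modification approach," arXiv:2601.14882, 2026.

[7] B. Mao, X. Wu, H. Liu, Y. Xu, and J. Lü, "Adaptive fuzzy tracking control with global prescribed-time prescribed performance for uncertain strict-feedback nonlinear systems," arXiv:2210.16477, 2022.

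[8] Y. Yan, B. Mao, L. Lei, H. Liu, and X. Wu, "Adaptive prescribed-time exact tracking control for uncertain strict-feedback systems with global prescribed-performance," *IEEE/CAA J. Autom. Sinica*, vol. 13, no. 5, pp. 1166–1175, 2026.

[9] P. A. Ioannou and P. V. Kokotović, "Instability analysis and improvement of robustness of adaptive control," *Automatica*, vol. 20, no. 5, pp. 583–594, 1984.

[10] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. New York: Wiley, 1995.

[11] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[12] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Dordrecht: Kluwer, 1988.
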